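# Restricted line location problems via a single polytope

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the problem of placing a line in the plane so that it avoids the interior of a simple polygon $R$ and minimizes the sum, or the maximum, of its weighted distances to given points. Schöbel showed that for every norm an optimal line can be found among candidates determined by the given points and the vertices of $R$. We give a short, self-contained proof of her theorem. The weights may be any nonnegative numbers. As the statement requires, the maximum objective has at least three given points, and "facet of $R$" means an edge of the convex hull of $R$. Unless the optimal value is zero, both problems amount to maximizing a convex function over one three-dimensional polytope, and the theorem describes the three inequalities that are tight at a vertex.

## 1 Introduction

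A median line of a finite set of facilities minimizes the sum of their weighted distances to the line, and a center line minimizes the largest of these distances. In the restricted problems of Schöbel [Sch99], the line may not enter the interior of a simple polygon $R$. Her main result (Theorem 13 in the preprint) says that for every norm some optimal line is fixed by its contacts with the facilities and with the vertices of $R$. The proof first treats the vertical distance, using a point–line duality and theorems on piecewise linear optimization outside a nonconvex set. It then passes to arbitrary norms by a case distinction which also uses the theorem for the unrestricted problem.

The shortest route we know in the literature on such incidence theorems is the quasiconcavity method; see Plastria and Carrizosa [PC01, PC12] and the survey [Sch15]. One writes distances as quotients with the dual norm in the denominator and splits the space of lines into polyhedral cells, for instance according to the side on which each facility lies. One then shows that the objective is quasiconcave on each cell and examines the extreme points of the cells. The work closest to ours is [PC12], whose results on center hyperplanes allow the sides of some points to be prescribed. Side constraints for a related sum objective appear in [CP08]. (We describe this method in outline and have not compared our text with these papers line by line.)

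The proof below needs no cells and no quasiconcavity. We scale the equation of a line so that the *numerator* of the objective equals one. All feasible lines then lie in a single polytope, which does not depend on the norm, and the best line is the steepest affine function in it. This one step gives both the existence of an optimum and its position at a vertex, for both objectives.

The ingredients are classical. The distance formula can be found in [Man99], and rescaling a quotient is a standard device of fractional programming [CC62]. Houle et al. [HII+93] reduce the unrestricted weighted Euclidean center problem to a convex hull in one more dimension, and our polytope for the center problem uses that idea in polar form. What we contribute is the resulting short proof for both restricted problems.

Section 2 fixes the notation and Section 3 proves the theorem. Section 4 lists some further consequences of the same argument.

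## 2 Problem description and basic concepts

### 2.1 The restricted problems

Let $A_1,\dots,A_M\in\mathbb R^2$ be distinct existing facilities with weights $w_m\ge0$, let $\gamma$ be a norm, and put $d(A,l)=\min_{P\in l}\gamma(A-P)$. Let $R$ be a simple polygon and let $\mathcal V$ be the set of vertices of $conv(R)$. Each of these is also a vertex of $R$. A line $l$ is *feasible* if $l\cap int(R)=\emptyset$. The median problem and the center problem ask for a feasible line minimizing

$$f(l)=\sum_m w_m\,d(A_m,l)\qquad\text{and}\qquad g(l)=\max_m w_m\,d(A_m,l),$$

respectively. A line $l$ is *at maximum distance* from $A_m$ if $w_m d(A_m,l)=g(l)$.

### 2.2 Lines as zero sets

Let $H$ be the three-dimensional space of affine functions $h:\mathbb R^2\to\mathbb R$. For nonconstant $h$ let $l_h$ be the line $\{h=0\}$. Since $int(R)$ is connected and has closure $R$, a line is feasible exactly if $R$ lies in one of its closed half-planes. So the feasible lines are the lines $l_h$ with $h\geq0$ on $\mathcal V$.

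Define the *steepness* of $h$ by

$$L(h)=\max_{\gamma(X)\le1}\big(h(X)-h(0)\big).$$

As a maximum of linear forms in $h$, the function $L$ is convex. It is zero for constant $h$ and positive otherwise. On the ball of radius $r$ about $A$, the values of $h$ fill the interval with endpoints $h(A)\pm rL(h)$. Hence $d(A,l_h)=|h(A)|/L(h)$, and

$$\text{the objective value of } l_h \text{ is } \frac{\Phi(h)}{L(h)}, \tag{1}$$

where $\Phi(h)=\sum_m w_m|h(A_m)|$ for the median problem and $\Phi(h)=\max_m w_m|h(A_m)|$ for the center problem.

We use three textbook facts [Schr86, Chapter 8]:

- An unbounded polyhedron containing $0$ contains a ray starting at $0$.
- A polytope is the convex hull of its vertices, so a convex function attains its maximum over it at a vertex.
- At a vertex of a polytope in an $n$-dimensional space, $n$ defining inequalities with linearly independent left-hand sides are tight.

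## 3 One polytope for all norms

Consider the set

$$K=\{h\in H:\ h\ge0\text{ on }\mathcal V,\ \ \Phi(h)\le1\}.$$

It is a polyhedron. Its defining inequalities are

$$h(V)\ge0\qquad (V\in\mathcal V), \tag{2}$$

together with

$$\sum_m\sigma_m w_m h(A_m)\le1\qquad(\sigma\in\{-1,1\}^M) \tag{3}$$

for the median problem, or

$$\pm\, w_m h(A_m)\le1\qquad(m=1,\dots,M) \tag{4}$$

for the center problem.

**Lemma 1** *Suppose that no feasible line has objective value zero. Then $K$ has a vertex $h^*$ such that $l_{h^*}$ is an optimal line, with value $1/L(h^*)$.*

Proof: Feasible lines exist, so some weight is positive. If $K$ contained a ray $\{\lambda h:\lambda\ge0\}$ with $h\ne0$, then $\Phi(h)=0$. Thus $h$ would vanish at a facility and be nonconstant, and $l_h$ would be a feasible line of value zero. So $K$ is a polytope, and $L$ attains its maximum over $K$ at a vertex $h^*$.

After scaling, every feasible line is $l_h$ with $h\in K$ and $\Phi(h)=1$. By (1) its value is $1/L(h)\ge1/L(h^*)$. In particular $L(h^*)>0$, so $l_{h^*}$ is a feasible line. Its value is at most $1/L(h^*)$, because $\Phi(h^*)\le1$.

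QED

**Theorem 1** (Schöbel [Sch99]) *For every norm, every simple polygon $R$ and all nonnegative weights, there is an optimal line which*

**for the median problem** *contains an edge of $conv(R)$, or passes through a facility and a vertex of $R$ different from it, or passes through two facilities;*

**for the center problem** *with $M\ge3$ contains an edge of $conv(R)$, or passes through a vertex of $R$ and is at maximum distance from two facilities, or is at maximum distance from three facilities.*

Proof: Suppose first that no feasible line has value zero. Take $h^*$ from Lemma 1 and put $l^*=l_{h^*}$. Three independent inequalities are tight at $h^*$. Inequality (2) is tight exactly if $V\in l^*$. If this holds for two points of $\mathcal V$, then the supporting line $l^*$ contains an edge of $conv(R)$.

*The center problem.* Each of the inequalities (2) and (4) involves the value of $h$ at just one point, so three independent ones belong to three distinct points. If (4) is tight, then $w_m d(A_m,l^*)=1/L(h^*)=g(l^*)$. Hence each of the three points is a vertex on $l^*$ or a facility at maximum distance. This gives the three alternatives.

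*The median problem.* Since $\Phi(h^*)\le 1$, inequality (3) can be tight only if $\sigma_m$ is the sign of $h^*(A_m)$ whenever $w_mh^*(A_m)\neq0$. Two tight inequalities (3) therefore differ only in terms belonging to facilities on $l^*$. So the left-hand sides of all tight inequalities lie in the span of one form from (3) and the forms $h\mapsto h(P)$, where $P$ runs through the facilities and points of $\mathcal V$ on $l^*$. This span has dimension three, so there are at least two such points $P$. This gives the three alternatives.

It remains to treat a feasible line $l$ of value zero. In the center problem, $l$ is at maximum distance from all $M\ge3$ facilities. In the median problem, $l$ contains every facility of positive weight. If there are two of these we are done, and if there is none, any edge of $conv(R)$ gives an optimal line. If there is exactly one, say $A$, turn $l$ about $A$ until it first contains a point of $\mathcal V\setminus\{A\}$. The set $\mathcal V$ stays in one closed half-plane, so the line stays feasible, and its value stays zero.

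QED

Our wording differs from that of [Sch99] in two places, and both changes are necessary.

First, the center statement needs $M\ge3$. If two facilities of positive weight span a line that misses $R$, then this line is the only optimum, and it meets none of the alternatives.

Second, the theorem in [Sch99] says "facet of $R$", while the proof there (see Theorem 8) produces a facet of $conv(R)$. The two agree for convex $R$, but the literal version fails in general. Let $R$ have the consecutive vertices $(-2,0),(0,1),(2,0),(0,3)$. Take the Euclidean norm, unit weights and $A_m=(0,m/4)$ for $m=1,2,3$. The facilities lie in the interior of $conv(R)$, so they are strictly on one side of every feasible line. A feasible line equidistant from two of them is therefore vertical, and has distance at least $2$ from each. The only feasible lines containing an edge of $R$ are $\pm3x_1+2x_2=6$, and they have distance greater than $1$ from each facility. The $x_1$-axis is feasible and has distance less than $1$ from each facility, so it beats all these lines for both objectives.

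## 4 Extensions

In this section we assume that feasible lines (or hyperplanes) exist and that none has objective value zero.

- **The number of candidates.** The polytope $K$ does not depend on $\gamma$. Its nonconstant vertices therefore give one finite candidate set that serves all norms. A small positive constant function is an interior point of $K$, so $K$ is three-dimensional. For the center problem it has at most $2M+|\mathcal V|$ facets, and Euler's formula bounds the number of candidates by $4M+2|\mathcal V|-4$.

- **Several polygons.** As in [Sch99, Section 6], let finitely many simple polygons be given, some forbidden and some to be met by the line. The line $l_h$ avoids the interior of a polygon exactly if $h$ or $-h$ is nonnegative at all its vertices. It meets a polygon exactly if $h(V)\ge0\ge h(V')$ for some of its vertices $V,V'$. So the feasible lines form finitely many families, each defined by inequalities $\pm h(V)\ge0$. Use these in place of (2) for each nonempty family, and take the best of the resulting lines. Theorem 1 then holds with the vertices of all the polygons, its first alternative becoming "passes through two of the vertices".

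- **Higher dimensions.** Let $R$ be a full-dimensional convex polytope in $\mathbb R^n$, and locate a hyperplane. Now $\dim H=n+1$, and forms $h\mapsto h(P)$ are linearly independent exactly if the points $P$ are affinely independent. The same proof gives an optimal median hyperplane through $n$ affinely independent points, each a facility or a vertex of $R$. It also gives an optimal center hyperplane together with $n+1$ affinely independent points, each a vertex of $R$ on the hyperplane or a facility at maximum distance from it.
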